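# A Short Convergence Proof for Distributed Convolutional Coordinate Descent (DICOD) with Pairwise Interferences

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Convolutional sparse coding describes a signal by a small number of translated patterns, selected by $\ell_1$-regularized least squares. For long signals, Moreau, Oudre and Vayatis [1] introduced DICOD, in which each core runs greedy coordinate descent on its own time segment and exchanges messages with its neighbors. Their main theorem states that DICOD converges to the optimal solution if no two patterns placed at distinct times are proportional and if no core with work to do stays idle for too long.

The theorem is stated without proof in [1]. The only earlier proof we know of is in the longer version [2]. It regroups the run into single updates and interfering pairs, computes the cost variation of a pair, and compares it with the gains of single updates by strong convexity. Having shown that the cost decreases, it concludes with results of Li and Osher [3] on sequential coordinate descent. The follow-up [4] relies on this analysis and adds a locking mechanism for multidimensional data.

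The present paper derives the theorem from one scalar inequality, the subgradient inequality for the absolute value. Summed over the iterations, it shows that the steps vanish. Summed over the cores, it bounds the optimality gap by the size of the nearby steps. The proof needs no regrouping of the updates, no monotonicity of the cost and no outside convergence result. As in [1, 2], we consider runs with bounded message delays in which interferences occur in pairs. The last convention is not listed among the hypotheses of [1], but Section 4 shows that the statement is false without it. In the same setting, Section 3.2 proves that the iterates converge geometrically, even when the solution is not unique.

The ingredients have precedents. Controlling an interference by a cross-correlation is the idea of [1, 2]. Absorbing delay errors after summing over the run is classical for asynchronous gradient methods ([5, 6]), and subgradients assembled from different iterations appear in analyses of block methods such as [7]. Section 3.2 follows the scheme of Luo and Tseng [8], which was extended to cyclic $\ell_1$ minimization in [9].

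## 2 Distributed Convolutional Coordinate Descent

### 2.1 Convolutional sparse coding and coordinate updates

Let $x$ be a signal of length $T$ with values in $\mathbb R^P$, and let $\boldsymbol D_1,\dots,\boldsymbol D_K$ be nonzero patterns of length $S$. A code $z$ has one coefficient $z_i$ for each $i=(k,t)$ with $1\le k\le K$ and $0\le t<L$, where $L\le T-S+1$. We write $d_i$ for the pattern $\boldsymbol D_k$ translated to start at time $t$. For $\lambda>0$, the problem is to minimize

$$E(z)=\frac12\|r(z)\|^2+\lambda\|z\|_1,\qquad r(z)=x-z*\boldsymbol D=x-\sum_i z_id_i. \tag{1}$$

The minimum is denoted by $E^*$.

Given the current value $z_i$ and a residual $r$, coordinate descent computes the *proposal*

$$z_i'=\frac{\mathrm{Sh}(\beta_i,\lambda)}{\|d_i\|^2},\qquad \beta_i=\langle d_i,r\rangle+\|d_i\|^2z_i, \tag{2}$$

where $\mathrm{Sh}(\beta,\lambda)=\mathrm{sign}(\beta)(|\beta|-\lambda)_+$. When $r=r(z)$, the proposal minimizes $E$ along coordinate $i$, and the coefficient is called *optimal* if $z_i'=z_i$.

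We attach to each proposal its *slope*, the amount removed by the thresholding:

$$g_i=\beta_i-\mathrm{Sh}(\beta_i,\lambda)=\langle d_i,r\rangle-\|d_i\|^2(z_i'-z_i). \tag{3}$$

This is $\beta_i$ clipped to $[-\lambda,\lambda]$, so $|g_i|\le\lambda$ and $g_iz_i'=\lambda|z_i'|$. Therefore

$$\lambda|z_i'|-\lambda|u|\le g_i\,(z_i'-u)\qquad\text{for all }u\in\mathbb R. \tag{4}$$

This holds whether or not the residual $r$ is up to date.

### 2.2 Runs of DICOD

The time indices are cut into $M$ disjoint segments of length $L_p=L/M$, and the core $\mathcal C_m$ owns the coefficients of the $m$-th segment. Each core repeats the following steps.

**Algorithm 1** One update of DICOD on the core $\mathcal C_m$ ([1])

1. Read the incoming messages and correct $\beta$.
2. Compute the proposals (2) for all $i\in\mathcal C_m$.
3. Set $z_i\leftarrow z_i'$ for one $i\in\mathcal C_m$ maximizing $|z_i'-z_i|$.
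4. Correct $\beta$, and report the change to the cores whose $\beta$ it affects.

Convergence refers to the algorithm without a stopping tolerance. A run that stops because all coefficients are optimal is continued by null updates.

We number the updates $q=0,1,\dots$ in the order in which they are applied, breaking ties arbitrarily. Let $z^{(q)}$ be the code before update $q$, and let $r^{(q)}=r(z^{(q)})$. Update $q$ adds $\delta_q$ to a coefficient $i_q$, so that

$$r^{(q+1)}=r^{(q)}-w_q,\qquad w_q=\delta_q\,d_{i_q}.$$

Let $U_q$ be the set of earlier updates by other cores which affect the $\beta$ of the acting core, but which it has not yet read. Its proposals are then those given by the outdated residual

$$r=r^{(q)}+\sum_{p\in U_q}w_p. \tag{5}$$

Two updates $p<q$ *interfere* if $p\in U_q$ and $\langle w_p,w_q\rangle\ne0$. Throughout Section 3, runs obey two conventions.

* **Bounded delays.** The differences $q-p$ with $p\in U_q$ are bounded.
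* **Pairwise interferences.** Each update interferes with at most one other update.

These conventions cover the setting of [1], where each iteration is a round of parallel updates, at most one per core, and $S$ is small compared to $L_p$. Indeed, $U_q$ then contains only updates of the same round. As soon as $L_p\ge2S-2$, an update affects at most one other core, so it interferes with at most one update. They also cover the setting of [2], where an added hypothesis on communication times is used to reduce the run to a succession of single updates and interfering pairs.

## 3 Properties of DICOD

### 3.1 Convergence Analysis

Let $\mu$ be the largest normalized cross-correlation $|\langle d_i,d_j\rangle|/(\|d_i\|\|d_j\|)$ over the finitely many pairs $i,j$ with distinct time indices.

**Theorem 1** ([1, Theorem 1]). *Consider a run of DICOD as defined in Section 2.2, and assume the following.*

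**H 1.** *The cross-correlations satisfy $\mu<1$.*

**H 2.** *There is $A\in\mathbb N^*$ such that, for every $m$ and $q$, there is an iteration $p\in[q,q+A]$ at which either $\mathcal C_m$ performs the update or all coefficients of $\mathcal C_m$ are optimal.*

*Then $E(z^{(q)})\to E^*$. In particular, if $z^*$ is the unique optimal solution of (1), then $z^{(q)}\to z^*$.*

Counting rounds instead of single updates in **H** 2 only changes the value of $A$. The statement in [1] speaks of *the* optimal solution, and the case of several solutions is covered by Proposition 2.

*Proof.* Increasing $A$ if necessary, we assume that it also bounds the delays.

*Sum over the iterations.* Apply (4) to update $q$, with $u$ the old value of the coefficient. By (3) and (5), the variation of the penalty is at most

$$g_{i_q}\delta_q=\langle w_q,r^{(q)}\rangle+\sum_{p\in U_q}\langle w_p,w_q\rangle-\|w_q\|^2 .$$

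The variation of the quadratic term is $-\langle w_q,r^{(q)}\rangle+\frac12\|w_q\|^2$. Hence

$$E(z^{(q+1)})-E(z^{(q)})\le-\frac12\|w_q\|^2+\sum_{p\in U_q}\langle w_p,w_q\rangle. \tag{6}$$

Interfering updates belong to different segments, so they satisfy $\langle w_p,w_q\rangle\le\frac\mu2(\|w_p\|^2+\|w_q\|^2)$. Each update occurs in at most one such pair, so summing (6) gives

$$E(z^{(n)})+\frac{1-\mu}{2}\sum_{q<n}\|w_q\|^2\le E(z^{(0)})\qquad\text{for all }n.$$

By **H** 1, it follows that $\lambda\|z^{(n)}\|_1\le E(z^{(0)})$ and that

$$\eta_q:=\max_{|p-q|\le A}|\delta_p|\longrightarrow0 .$$

*Sum over the cores.* Fix $q$. For each core, take the iteration $p\in[q,q+A]$ given by **H** 2, and record the proposals and slopes of all its coefficients at that iteration. If the core is not acting at $p$, compute them from the exact residual $r^{(p)}$. Together, the recorded proposals form a code $y=y^{(q)}$ with slopes $g_i$.

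On each core we have $|y_i-z_i^{(p)}|\le|\delta_p|$. This is the greedy rule if the core is acting, and otherwise the left side is zero. Moreover, $z^{(p)}$ and the residual used differ from $z^{(q)}$ and $r^{(q)}$ by at most $2A$ updates, all with indices in $[q-A,q+A]$. With (3), this gives

$$y=z^{(q)}+O(\eta_q),\qquad g_i=\langle d_i,r(y)\rangle+O(\eta_q), \tag{7}$$

with constants independent of $q$.

Let $z^*$ be a minimizer. Sum (4) over all $i$ with $u=z_i^*$, and add the convexity inequality $\frac12\|r(y)\|^2-\frac12\|r(z^*)\|^2\le\langle r(y),r(y)-r(z^*)\rangle$. Since $y$ stays bounded, we obtain

$$E(y)-E^*\le\sum_i\big(g_i-\langle d_i,r(y)\rangle\big)(y_i-z_i^*)=O(\eta_q).$$

As $E$ is Lipschitz on bounded sets, $E(z^{(q)})-E^*=O(\eta_q)\to0$. If the minimizer is unique, it is therefore the only cluster point of the bounded sequence $z^{(q)}$. ∎

### 3.2 Multiple Solutions and Convergence Rate

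Assumption **H** 1 does not force (1) to have a unique solution. The estimates above also handle this case, because the gap is eventually of order $\eta_q^2$.

**Proposition 2.** *Consider a run as defined in Section 2.2 which satisfies **H** 1 and **H** 2. Whether or not the solution of (1) is unique, there are an optimal solution $z^{(\infty)}$ and a constant $\gamma<1$, both depending on the run, such that $\|z^{(q)}-z^{(\infty)}\|=O(\gamma^q)$.*

*Proof.* Fix a minimizer $z^*$, and set $r^*=r(z^*)$ and $c_i=\langle d_i,r^*\rangle$. Each coefficient of $z^*$ is its own proposal, with slope $c_i$, so $|c_i|\le\lambda$ and $c_iz_i^*=\lambda|z_i^*|$. Expanding the square gives

$$E(z)-E(z^*)=\frac12\|r(z)-r^*\|^2+\sum_i\big(\lambda|z_i|-c_iz_i\big). \tag{8}$$

All terms on the right are nonnegative, so by Theorem 1 each tends to zero along the run. In particular, $r^{(q)}\to r^*$.

*The sum in (8) is eventually zero.* Consider the proposals made at iteration $p$ by the acting core, or computed for a core whose coefficients are all optimal. By (3), their slopes satisfy $g_i=\langle d_i,r^{(p)}\rangle+O(\eta_p)\to c_i$. The slope of a nonzero proposal takes only the two values $\pm\lambda$. Hence, for large $p$,

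$$z_i'\ne0\quad\Longrightarrow\quad g_i=c_i. \tag{9}$$

Every sufficiently late update of $z_i$ thus sets $\lambda|z_i|-c_iz_i$ to zero. This term changes only when $z_i$ is updated, so it is eventually constant, and hence eventually equal to its limit $0$.

*The residual error is $O(\eta_q)$.* Let $J$ be the support of $y^{(q)}$, and let $V_J=\mathrm{span}\{d_i:i\in J\}$. For large $q$, the set $J$ is one of the supports that occur infinitely often. Along these occurrences, $x-r(y)$ lies in $V_J$ and tends to $x-r^*$, so $x-r^*\in V_J$. Consequently, $v=r(y^{(q)})-r^*$ lies in $V_J$. By (7) and (9),

$$\langle d_i,v\rangle=\langle d_i,r(y^{(q)})\rangle-g_i=O(\eta_q)\qquad\text{for all }i\in J.$$

The map $v\mapsto\sum_{i\in J}|\langle d_i,v\rangle|$ is a norm on $V_J$, and there are finitely many sets $J$, so $\|v\|=O(\eta_q)$. By (7), $\|r^{(q)}-r^*\|=O(\eta_q)$ as well, and (8) yields $E(z^{(q)})-E^*=O(\eta_q^2)$.

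*The steps decay geometrically.* Summing (6) from $q$ to infinity gives

$$\frac{1-\mu}2\sum_{p\ge q}\|w_p\|^2\le E(z^{(q)})-E^*+\frac\mu2\sum_{q-A\le p<q}\|w_p\|^2=O(\eta_q^2).$$

Let $R_q=\sum_{p\ge q}\delta_p^2$. For some constant $C$ and all large $q$,

$$R_{q+A+1}\le R_q\le C\eta_q^2\le C\,(R_{q-A}-R_{q+A+1}),$$

so $R_{q+A+1}\le\frac{C}{1+C}R_{q-A}$. Thus $|\delta_q|=O(\gamma^q)$ for some $\gamma<1$, and $z^{(q)}$ converges at the same rate. Its limit is optimal by Theorem 1. ∎

## 4 Numerical Example

The following exact computation shows that **H** 1, **H** 2 and bounded delays do not imply convergence if one update may interfere with two others.

Take $S=P=M=2$, $K=4$ and $\lambda=1$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $e=e_1+e_2$. Listing the two samples of each pattern, set

$$\boldsymbol D_1=(0,e_1),\qquad \boldsymbol D_2=(0,e_2),\qquad \boldsymbol D_3=(\tfrac12e,0),\qquad \boldsymbol D_4=(2e,0).$$

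Then $\mu=1/\sqrt2$, so **H** 1 holds. Let $\tau$ be the first time index of $\mathcal C_2$, and let $x$ vanish except for $x[\tau]=2e$.

Only four translated patterns are nonzero at time $\tau$: those indexed by $(1,\tau-1)$ and $(2,\tau-1)$ in $\mathcal C_1$, and by $(3,\tau)$ and $(4,\tau)$ in $\mathcal C_2$. All the others are orthogonal to these four and to $x$, so their coefficients stay at zero in a run started from $z=0$. On the four remaining coordinates, (2) gives:

| code | residual at $\tau$ | $\beta$ | proposals | cost |
|---|---|---|---|---|
| $(0,0,0,0)$ | $2e$ | $(2,2,2,8)$ | $(1,1,2,\frac78)$ | $4$ |
| $(1,1,2,0)$ | $0$ | $(1,1,1,0)$ | $(0,0,0,0)$ | $4$ |

Suppose that $\mathcal C_1$ makes two updates while $\mathcal C_2$ makes one, that both then read their messages, and that this schedule repeats. Delays are bounded and **H** 2 holds. The two patterns of $\mathcal C_1$ are orthogonal, so this core adopts both of its proposals. In either row of the table, the greedy rule makes $\mathcal C_2$ update the third coordinate. The run therefore alternates forever between the two rows.

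On the other hand, the code $z^*=(0,0,0,\frac78)$ has residual $e/4$ and $c=(\frac14,\frac14,\frac14,1)$. The expansion (8) applies to it and shows that it is the unique solution, with cost $15/16$. The run does not converge to it, so the convention of pairwise interferences cannot be dropped from Theorem 1.
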